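# Markov Clustering with Sharp Global Convergence Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov clustering (MCL) repeatedly raises a stochastic matrix to an integer power $k$, raises its entries to a real power $r>1$, and renormalizes. The process has been conjectured to converge on undirected graphs, but the established convergence theory is local. We determine exactly which parameters guarantee convergence on vertex-transitive weighted graphs: the process converges on all of them if and only if $k$ is odd or $r$ is an integer. This includes the default choice $k=r=2$, and the guarantee also holds on distance-regular graphs. On these graphs MCL is a higher-order power method for a Schatten norm, and the Kurdyka–Łojasiewicz inequality applies after a change of normalization. For every remaining pair $(k,r)$ we construct a vertex-transitive graph with positive weights on which the process has period two. Finally, for every undirected graph and all parameters, each entry either vanishes doubly exponentially fast or eventually stays above a positive constant. The clusters therefore always stabilize, even when the matrices do not.

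## 1 Introduction

Markov clustering (van Dongen, 2000, 2008) is a graph clustering method that is widely used on protein and other biological networks (Enright et al., 2002). It starts from the transition matrix of the random walk on a graph and alternates two operations. *Expansion* takes the $k$-th matrix power, which spreads probability along paths. *Inflation* takes the $r$-th power of every entry and renormalizes, which favors the likelier transitions. In practice the iterates approach a sparse matrix, and the clusters are read from its nonzero entries.

This description presumes that there is a limit. Van Dongen (2000) proved fast convergence near matrices that both operations fix, and observed that directed graphs can produce periodic orbits. For symmetric weights, convergence was left as a conjecture (Enright et al., 2002). The two operations work against each other, so there is no evident quantity that improves from one round to the next. Highly symmetric graphs are a natural test, since no vertex can win a tie and inflation can undo expansion exactly.

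We decide the conjecture on vertex-transitive graphs for every choice of parameters:

| | $r$ an integer | $r$ not an integer |
|---|---|---|
| $k$ odd | always converges | always converges |
| $k$ even | always converges | can have period two |

### 1.1 Main Contributions

First, we show that the limiting zero pattern exists for every undirected graph and all $k\ge2$, $r>1$ (Theorem 3). The part of the conjecture that is needed to define the output of MCL is therefore true.

Second, we prove that the matrices converge on all homogeneous graphs when $k$ is odd or $r$ is an integer (Theorem 5). This class contains the vertex-transitive and the distance-regular graphs. No initialization or nondegeneracy condition is needed. The monotone quantity is the ratio of a Schatten norm to an entrywise norm. It also bounds the total squared movement of suitably normalized iterates by $(r+1)\log n$ on $n$ vertices.

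Third, we prove that the condition on $(k,r)$ is necessary (Theorem 6). For $k=2$, convergence on all vertex-transitive graphs holds at $r=2$ and fails at every other $r$ in $(1,3)$. In particular, the conjecture does not hold for all parameters.

### 1.2 Related Work

The closest work is van Dongen (2000, 2008). Besides local convergence, he showed that MCL preserves diagonal similarity to a symmetric matrix. He also showed that integer inflation preserves diagonal similarity to a positive semidefinite matrix, and used this to interpret the iterates as clusterings. We use both properties. Mahatha et al. (2026, Appendix A) argue for convergence through a contraction in Hilbert's projective metric. However, inflation multiplies that metric by $r$, and Theorem 6 rules out a convergence theorem covering all positive matrices and all $r>1$.

Power methods for maximizing a convex function over a norm ball are known to be monotone (Boyd, 1974; Kofidis and Regalia, 2002; Journée et al., 2010). Uschmajew (2015) and Chen et al. (2019) obtain convergence of higher-order power iterates by passing to an equivalent normalization and applying a Łojasiewicz inequality. Our proof of Theorem 5 uses the same two steps. Their methods optimize one block at a time and are monotone by design. For MCL the objective has to be found, and its monotonicity depends on $(k,r)$.

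FitzGerald and Horn (1977) showed that fractional entrywise powers do not preserve positive semidefiniteness in high dimension. Our counterexample takes one instance of this failure, amplifies it by tensor powers, and turns it into an exact periodic orbit.

### 1.3 Organization of the paper

Section 2 fixes notation and recalls the convergence tool. Section 3 treats arbitrary undirected graphs. Section 4 gives the classification for homogeneous graphs, and Section 5 draws consequences for implementations. Proofs are in Appendix A, with auxiliary lemmas in Appendix B.

## 2 Preliminaries

### 2.1 Matrices, Relations and Notation

Throughout, $k\ge2$ is an integer, $r>1$ is real, and $q=1+1/r$. We write $X\circ Y$, $X^{\circ r}$ and $|X|$ for the entrywise product, power and absolute value. The norm $\|X\|_p$ is the entrywise $\ell_p$ norm, and $\langle X,Y\rangle=\sum_{ij}X_{ij}Y_{ij}$. For symmetric $X$ with eigenvalues $\lambda_i$, let
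$$\varphi(X)=\Big(\sum_i|\lambda_i|^{k+1}\Big)^{1/(k+1)}$$
be the Schatten norm of order $k+1$.

The support of a nonnegative matrix is the relation $\operatorname{supp}P=\{(i,j):P_{ij}>0\}$. For a relation $R$, the power $R^m$ consists of the pairs joined by a walk of length $m$ in $R$.

We write $[m]=\{1,\dots,m\}$ and $\mathfrak S_m$ for its symmetric group. If a group $\Gamma$ acts on a finite set $I$, then $\operatorname{Sym}(I)^\Gamma$ is the space of real symmetric matrices on $I$ with $X_{gi,gj}=X_{ij}$ for all $g\in\Gamma$.

### 2.2 Convergence via the Kurdyka–Łojasiewicz Inequality

Call a function *definable* if it is definable in the real exponential field, which is o-minimal (Wilkie, 1996). Functions built from polynomials, absolute values, logarithms and real powers are definable.

**Lemma 1** (Kurdyka, 1998; in this form, Attouch et al., 2010). *Let $f$ be a definable $C^1$ function on an open set containing $z^*$. There are $\rho,\eta>0$ and a continuous concave function $\psi:[0,\eta)\to[0,\infty)$, with $\psi(0)=0$ and with a positive continuous derivative on $(0,\eta)$, such that*
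$$\psi'\big(f(z)-f(z^*)\big)\,\|\nabla f(z)\|\ge1$$
*whenever $\|z-z^*\|<\rho$ and $0<f(z)-f(z^*)<\eta$.*

The following consequence is standard (Absil et al., 2005). Its short proof is included in Appendix B.

**Lemma 2.** *Let $f$ be as above and let $z^*$ be a cluster point of $(z_t)$. Suppose that for some $a,b>0$ and all large $t$,*
$$f(z_t)-f(z_{t+1})\ge a\|z_{t+1}-z_t\|^2,\qquad \|\nabla f(z_t)\|\le b\|z_{t+1}-z_t\|.$$
*Then $\sum_t\|z_{t+1}-z_t\|<\infty$ and $z_t\to z^*$.*

### 2.3 Markov Clustering

An *undirected graph* is a symmetric nonnegative $n\times n$ matrix $W$ with no zero row. Loops are allowed. Let $P_0$ be $W$ with its rows normalized to sum to one. The MCL process is
$$P_{t+1}=\Phi(P_t),\qquad \Phi(P)_{ij}=\frac{\big((P^k)_{ij}\big)^r}{\sum_l\big((P^k)_{il}\big)^r}.\tag{1}$$
This is the transpose of van Dongen's convention. The denominator is at least $n^{1-r}$, so $\Phi$ is continuous on stochastic matrices. Also, $\operatorname{supp}\Phi(P)=(\operatorname{supp}P)^k$.

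Convergence means convergence of $(P_t)$, observed after complete rounds. A limit is fixed by $\Phi$ but need not be idempotent. For $k=r=2$, the $3\times3$ matrix with diagonal entries $2/3$ and other entries $1/6$ is such a fixed point. Van Dongen calls these *flip-flop* states. They count as convergent here.

## 3 Markov Clustering on Undirected Graphs

Our first result needs only the symmetry of the weights.

**Theorem 3.** *For every undirected graph and all $k\ge2$, $r>1$, there are a relation $R$ with $R^k=R$ and a constant $c>0$ such that, for all large $t$,*
$$(P_t)_{ij}\ge c\quad\text{if }(i,j)\in R,\qquad (P_t)_{ij}\le\exp(-c\,r^t)\quad\text{if }(i,j)\notin R.$$

The proof is in Appendix A.1. Reversibility prevents the supports of limit points from cycling, and every support with $R^k=R$ attracts nearby iterates.

When $(P_t)$ converges, $R$ is the support of its limit. Any rule that reads clusters from that support, such as taking weakly connected components, can therefore be applied to $R$ on every undirected graph.

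## 4 Markov Clustering on Homogeneous Graphs

### 4.1 Homogeneous Graphs

We call a graph *homogeneous* if it satisfies the following condition.

**Assumption 1.** $W$ belongs to a linear space $\mathcal A$ of matrices that is closed under matrix multiplication and under $X\mapsto|X|^{\circ r}$, and each matrix in $\mathcal A$ has equal row sums.

A graph is *vertex-transitive* if a group of weight-preserving permutations acts transitively on its vertices. It is then homogeneous, with $\mathcal A$ the space of invariant matrices. Weighted Cayley graphs are examples.

Assumption 1 does not require any automorphisms. For a distance-regular graph, with or without uniform loops, take $\mathcal A$ to be the span of the distance matrices. The same works for any weighting of a symmetric association scheme.

### 4.2 Higher-order Power Method

On symmetric matrices, define the unnormalized step
$$F(X)=|X^k|^{\circ r}.$$
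Under Assumption 1, all rows in (1) have the same normalizer. We may replace it by any other scalar, and the useful choice is the entrywise $\ell_q$ norm.

**Proposition 4.** *Under Assumption 1, the matrices $X_t=P_t/\|P_t\|_q$ are symmetric and*
$$X_{t+1}=\frac{F(X_t)}{\|F(X_t)\|_q}=\mathop{\rm argmax}_{\|X\|_q\le1}\ \langle X_t^k,X\rangle.\tag{2}$$

The proof is in Appendix A.2. Since $X^k$ is the gradient of $\operatorname{tr}(X^{k+1})/(k+1)$, iteration (2) is the symmetric higher-order power method for this form on the $\ell_q$ ball. Expansion computes the gradient, and inflation maximizes the linearized objective.

### 4.3 Convergence Analysis

For odd $k$, we have $\operatorname{tr}(X^{k+1})=\varphi(X)^{k+1}$ on all symmetric matrices. For even $k$, this holds on the positive semidefinite cone, which integer inflation preserves. In both cases the method ascends a norm.

To measure the steps, put
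$$Y_t=X_t^{\circ q/2},$$
so that $\|Y_t\|_2=1$. In these coordinates the estimates remain valid as entries tend to zero.

**Theorem 5.** *Suppose that Assumption 1 holds and that $k$ is odd or $r$ is an integer. Then for $t\ge1$,*
$$\log\varphi(X_{t+1})-\log\varphi(X_t)\ge\frac{\|Y_{t+1}-Y_t\|_2^2}{r+1}.\tag{3}$$
*Moreover,*
$$\sum_{t\ge1}\|Y_{t+1}-Y_t\|_2^2\le(r+1)\log n,\qquad \sum_{t\ge1}\|Y_{t+1}-Y_t\|_2<\infty,\tag{4}$$
*and $P_t$ converges to a fixed point of $\Phi$.*

The proof is in Appendix A.3.

### 4.4 Periodic Orbits under Fractional Inflation

The condition on $(k,r)$ cannot be relaxed.

**Theorem 6.** *Let $k$ be even and let $r>1$ not be an integer. There is a vertex-transitive undirected graph, with all weights positive, for which $P_2=P_0\ne P_1$.*

**Corollary 7.** *MCL converges on every vertex-transitive undirected graph if and only if $k$ is odd or $r$ is an integer. The same equivalence holds for homogeneous graphs.*

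We build the orbit in a simpler system and transfer it twice. Let $G$ be a $C^1$ map of a finite-dimensional real vector space into itself. Call $z$ a *regular cycle* of $G$ if

- $G(G(z))=z$,
- $z$ and $G(z)$ are linearly independent, and
- $1$ is not an eigenvalue of $D(G\circ G)(z)$.

Regular cycles are preserved by linear changes of coordinates and persist under small perturbations (Lemma 11).

The first system has a constant forcing term, which is the Gram matrix of a family of sets.

**Proposition 8.** *Let $k$ be even and let $r>1$ not be an integer. There are finite sets $J,K$, a finite group $\Gamma$ acting on both, an invariant matrix $A\in\{0,1\}^{J\times K}$, and an invariant positive diagonal matrix $H$, such that*
$$\Psi(Q)=\big|AA^\top+(QH)^{k-1}Q\big|^{\circ r}$$
*has a regular cycle in $\operatorname{Sym}(J)^\Gamma$.*

The sets are chosen so that $(AA^\top)^{\circ r}$ is nearly bipartite. The Schur product theorem forbids this for integer $r$. The row of one additional vertex crosses the bipartition $k-1$ times per round, so it changes sides when $k$ is even. This is the only place where the construction uses the hypothesis on $(k,r)$.

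The next step generates the forcing term from new vertices.

**Proposition 9.** *Given the conclusion of Proposition 8, there are a finite set $I$, a finite group $\Lambda$ acting on it, and an invariant diagonal matrix $N$ with positive integer diagonal, such that*
$$F_N(X)=\big|(XN)^{k-1}X\big|^{\circ r}$$
*has a regular cycle in $\operatorname{Sym}(I)^\Lambda$.*

The last step builds a graph in which every vertex plays every role in $I$.

**Proposition 10.** *Given the conclusion of Proposition 9, there are a finite set $\Omega$ and a group $\mathcal G$ acting transitively on it such that $F$ has a regular cycle in $\operatorname{Sym}(\Omega)^{\mathcal G}$.*

These propositions and Theorem 6 are proved in Appendices A.4–A.7.

## 5 Practical considerations

**Reading off clusters.** By Theorem 3, the relation $\{(i,j):(P_t)_{ij}>1/t\}$ is eventually constant and equal to $R$. Waiting for the matrices themselves to settle can fail, by Theorem 6. Theorem 3 does not bound the time at which the final pattern appears.

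**Certifying zeros.** Suppose that a relation $R'$ satisfies $(R')^k\subseteq R'$. If at some time every row puts mass less than $n^{-1}k^{-r/(r-1)}$ outside $R'$, then all entries outside $R'$ tend to zero. This follows from inequality (5) below.

**Stopping.** In the setting of Theorem 5, at most $(r+1)\varepsilon^{-2}\log n$ rounds $t\ge1$ have $\|Y_{t+1}-Y_t\|_2>\varepsilon$. This bounds the time to a small step, but not the distance to the limit.

## 6 Conclusion

The zero pattern of MCL stabilizes on every undirected graph. On homogeneous graphs, convergence of the matrices is guaranteed exactly when the expansion is odd or the inflation is an integer.

The results have two limits. Theorem 5 needs a common row normalizer, and for other graphs we claim only Theorem 3. The periodic examples are very large and have specially tuned weights, so they do not decide what happens on unweighted vertex-transitive graphs or for almost every choice of weights.

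## Appendix A: Technical Proofs

### A.1 Proof of Theorem 3

Let $\mathcal L$ be the set of cluster points of $(P_t)$. By compactness and the continuity of $\Phi$, it is nonempty and compact, $\Phi(\mathcal L)=\mathcal L$, and $\operatorname{dist}(P_t,\mathcal L)\to0$.

**Reversibility.** Suppose that $\pi_iP_{ij}$ is symmetric for a positive vector $\pi$. Then so is $\pi_i(P^k)_{ij}$. Hence so is $\pi_i^rz_i\Phi(P)_{ij}$, where $z_i$ is the denominator in (1). Every $P_t$ is therefore reversible.

It follows that the product of the entries of $P_t$ along a closed walk equals the product along the reversed walk. This identity passes to every $Q\in\mathcal L$. Thus an edge of $S=\operatorname{supp}Q$ that lies on a closed walk has its reverse in $S$.

**Supports do not cycle.** A walk in $S$ of length $m\ge n$ repeats a vertex, so one of its edges can be reversed. Going back and forth along that edge shows $S^m\subseteq S^{m+2}$.

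There are finitely many relations on $[n]$. Hence there is $m_0$, depending only on $n$, with $S^m=S^{m+2}$ for $m\ge m_0$. Choose $t_0\ge1$ with $k^{t_0}\ge m_0$. Since $k^{t_0}$ and $k^{t_0+1}$ have the same parity,
$$R(Q):=S^{k^{t_0}}=\operatorname{supp}\Phi^{t_0}(Q)\quad\text{satisfies}\quad R(Q)^k=R(Q).$$

**Such supports attract.** For a relation $R$ with $R^k\subseteq R$, put
$$\ell(P)=\max_i\sum_{j:(i,j)\notin R}P_{ij}.$$
A walk of length $k$ whose endpoints are not related by $R$ takes at least one step outside $R$. A union bound gives $\ell(P^k)\le k\,\ell(P)$. Using $\sum u_j^r\le(\sum u_j)^r$ in the numerator of (1), we get $\ell(\Phi(P))\le n^{r-1}(k\,\ell(P))^r$. With $a=nk^{r/(r-1)}$, this reads
$$a\,\ell(\Phi(P))\le\big(a\,\ell(P)\big)^r.\tag{5}$$

Take $R=R(Q)$. The cluster point $\Phi^{t_0}(Q)$ has $\ell=0$, so $a\,\ell(P_T)\le1/2$ for some $T$. By (5),
$$a\,\ell(P_t)\le2^{-r^{t-T}}\qquad(t\ge T).\tag{6}$$

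**All limit points have the same support.** By (6), every element of $\mathcal L$ is supported in $R(Q)$. In particular, $R(Q')\subseteq R(Q)$ for all $Q,Q'\in\mathcal L$. So $R(Q)$ is a single relation $R$, independent of $Q$.

Since $\mathcal L=\Phi^{t_0}(\mathcal L)$, every element of $\mathcal L$ has support exactly $R$. By compactness, the entries indexed by $R$ have a positive lower bound on $\mathcal L$, and hence along $(P_t)$ for large $t$. The other entries obey (6). ∎

### A.2 Proof of Proposition 4

The matrix $P_0$ is a multiple of $W$. If $P_t$ is a symmetric element of $\mathcal A$, so is $F(P_t)$. Its row sums are then equal, and $P_{t+1}$ is a positive multiple of $F(P_t)$. Since $F(cX)=c^{kr}F(X)$ for $c>0$, the first equality in (2) follows.

The exponent conjugate to $q$ is $r+1$. The second equality is the equality case of Hölder's inequality. ∎

### A.3 Proof of Theorem 5

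For $t\ge1$,
$$\operatorname{tr}(X_t^{k+1})=\varphi(X_t)^{k+1}.\tag{7}$$
This is immediate for odd $k$. For even $k$ and integer $r$, the matrix $X_{t-1}^k$ is positive semidefinite, and so is $X_t$ by the Schur product theorem.

Let $U_t=X_t^{\circ1/r}$. Then
$$\|U_t\|_{r+1}=1,\qquad Y_t=U_t^{\circ(r+1)/2},\qquad X_t^k=c_tU_{t+1},$$
where $c_t=\|X_t^k\|_{r+1}>0$. Put $g_t=1-\langle U_{t+1},X_t\rangle$.

**Sufficient increase.** By (7), $\varphi(X_t)^{k+1}=\langle X_t^k,X_t\rangle=c_t(1-g_t)$, so $g_t<1$. Hölder's inequality for Schatten norms gives
$$c_t=\langle X_t^k,X_{t+1}\rangle\le\varphi(X_t)^k\varphi(X_{t+1}).$$
Therefore
$$\log\varphi(X_{t+1})-\log\varphi(X_t)\ge-\log(1-g_t)\ge g_t.\tag{8}$$

Let $\omega=1/(r+1)<1/2$. For $u,v\ge0$, the weighted arithmetic–geometric mean inequality yields the refinement of Young's inequality due to Kittaneh and Manasrah (2010):
$$\omega u^2+(1-\omega)v^2-\omega(u-v)^2=2\omega uv+(1-2\omega)v^2\ge u^{2\omega}v^{2(1-\omega)}.$$
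Apply it with $u=(Y_{t+1})_{ij}$ and $v=(Y_t)_{ij}$. The right side is then $(U_{t+1})_{ij}(X_t)_{ij}$. Summing over $i,j$ gives
$$g_t\ge\omega\|Y_{t+1}-Y_t\|_2^2.$$
Together with (8), this proves (3).

Since $X_t$ is nonnegative and $1<q<2$,
$$\frac1n\le\frac{\|X_t\|_1}{n}\le\lambda_{\max}(X_t)\le\varphi(X_t)\le\|X_t\|_2\le\|X_t\|_q=1.\tag{9}$$
Summing (8) gives $\sum_{t\ge1}g_t\le\log n$. This proves the first part of (4) and shows that $g_t\to0$.

**Gradient bound.** Let $p=2/q>1$. On the open set of symmetric matrices where the trace below is positive, define
$$f(Y)=p\log\|Y\|_2-\frac1{k+1}\log\operatorname{tr}\big((|Y|^{\circ p})^{k+1}\big).$$
This function is definable, $C^1$, and invariant under positive scaling. By (7), $f(Y_t)=-\log\varphi(X_t)$. By (7) and (9), every cluster point of $(Y_t)$ lies in its domain.

Write $T_t=U_t^{\circ(r-1)/2}$, so that $Y_t^{\circ(p-1)}=T_t$ and $Y_t=T_t\circ U_t$. Differentiation gives
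$$\nabla f(Y_t)=p\,Y_t-\frac{p}{1-g_t}\,T_t\circ U_{t+1}.$$
Scale invariance makes this gradient orthogonal to $Y_t$. If $\Pi_t$ is the orthogonal projection onto $Y_t^\perp$, it follows that
$$\nabla f(Y_t)=-\frac p{1-g_t}\,\Pi_t\big(T_t\circ(U_{t+1}-U_t)\big).$$

For $\mu\ge1$ and $u,v\ge0$, we have $v^{\mu-1}|u-v|\le|u^\mu-v^\mu|$. Indeed, $v^{\mu-1}u$ lies between $u^\mu$ and $v^\mu$. Taking $\mu=(r+1)/2$ gives
$$\|\nabla f(Y_t)\|_2\le\frac p{1-g_t}\|Y_{t+1}-Y_t\|_2\le4\|Y_{t+1}-Y_t\|_2$$
for all large $t$.

**Convergence.** The sequence $(Y_t)$ lies on the unit sphere, so it has a cluster point. Lemma 2 gives the second part of (4) and the convergence of $Y_t$. Hence $X_t=Y_t^{\circ p}$ converges to a nonzero matrix, and $P_t=nX_t/\|X_t\|_1$ converges. The limit is fixed because $\Phi$ is continuous. ∎

### A.4 Proof of Proposition 8

**A nearly bipartite matrix.** Take $j$ and $0<\alpha<\gamma$ from Lemma 12. To each $x\in\mathbb F_2^j$ associate the set
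$$a(x)=\{(i,x_i):i\in[j]\}\subseteq[j]\times\mathbb F_2.$$
Then $|a(x)\cap a(x')|=j-d(x,x')$, where $d$ is Hamming distance. For fixed $x$, the sum of $|a(x)\cap a(x')|^r$ is $\alpha$ over vectors $x'$ of the same parity as $x$. It is $\gamma$ over those of the opposite parity.

For $m\ge1$, let $J_0$ be the set of $m$-tuples of even-weight vectors, and $J_1$ the set of $m$-tuples of odd-weight vectors. Let $K=([j]\times\mathbb F_2)^m$. Let $A_0$ have rows indexed by $J_0\cup J_1$, where row $(x^1,\dots,x^m)$ is the indicator of $a(x^1)\times\dots\times a(x^m)$.

The group $\Gamma=J_0$ acts on $J_0\cup J_1$ by translation, with orbits $J_0$ and $J_1$. It acts on each factor of $K$ by $(i,b)\mapsto(i,b+g_i)$, and $A_0$ is invariant. Put
$$B=A_0A_0^\top,\qquad C_0=B^{\circ r}.$$

Intersection sizes multiply over the $m$ factors. So on invariant vectors $y=(y_0,y_1)$, the matrix $\gamma^{-m}C_0$ acts as
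$$\begin{pmatrix}\theta&1\\1&\theta\end{pmatrix},\qquad\theta=(\alpha/\gamma)^m.$$
Consider the planar map
$$G_m(y)=\big|(\gamma^{-m}C_0)^{k-1}y\big|^{\circ r}.$$
Since $k-1$ is odd and $\theta\to0$, its limit as $m\to\infty$ is $(y_0,y_1)\mapsto(|y_1|^r,|y_0|^r)$. The point $(1,0)$ is a regular cycle of the limit, because the second iterate has derivative $\operatorname{diag}(r^2,0)$ there. By Lemma 11, we can fix $m$ such that $G_m$ has a regular cycle $y^*$.

**Adding one vertex.** Let $J=J_0\cup J_1\cup\{o\}$, with $o$ fixed by $\Gamma$. Obtain $A$ from $A_0$ by adding a zero row at $o$. Let $H$ have diagonal entries $h=\tau\gamma^{-m}$ on $J_0\cup J_1$ and $\delta$ at $o$, where $\tau>0$. Use coordinates $(C,y,z)$ on $\operatorname{Sym}(J)^\Gamma$ given by
$$Q=\begin{pmatrix}C&by\\ by^\top&cz\end{pmatrix},\qquad b=\tau^{-r(k-1)/(r-1)},\qquad c=(h^{k-1}b^2)^r.$$
For $\delta=0$, block multiplication shows that $\Psi$ is
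$$C'=|B+h^{k-1}C^k|^{\circ r},\qquad y'=\big|(\gamma^{-m}C)^{k-1}y\big|^{\circ r},\qquad z'=|y^\top C^{k-2}y|^r.$$

As $\tau\to0$, the first equation becomes $C'=C_0$. The limit map has an orbit of period two with $C=C_0$, with $y$ alternating between $y^*$ and $G_m(y^*)$, and with $z$ determined by the preceding $y$. Along this orbit the derivative is block triangular, with diagonal blocks $0$, $DG_m$ and $0$. The cycle is therefore regular.

By Lemma 11, we can fix $\tau>0$ for which $\Psi$ has a regular cycle at $\delta=0$. Applying the lemma again gives one for some $\delta>0$. ∎

### A.5 Proof of Proposition 9

For an integer $M\ge2$, set
$$I=(K\times[M])\sqcup J,\qquad\Lambda=\Gamma\times\mathfrak S_M,\qquad\lambda=M^{-(r-1)/(k-1)},\qquad\epsilon=\lambda M^{-r}.$$
Then $\epsilon M=\lambda^k$, and $\lambda\to0$ as $M\to\infty$. For now, let $N$ be the identity on $K\times[M]$ and $\epsilon H$ on $J$.

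**Coordinates.** Every $X\in\operatorname{Sym}(I)^\Lambda$ can be written uniquely as
$$X_{(\kappa,u),(\kappa',u')}=\begin{cases}R_{\kappa\kappa'}&u=u',\\ S_{\kappa\kappa'}/M&u\ne u',\end{cases}\qquad X_{x,(\kappa,u)}=V_{x\kappa},\qquad X_{xx'}=M^rQ_{xx'}.$$
Here $R,S\in\operatorname{Sym}(K)^\Gamma$, $Q\in\operatorname{Sym}(J)^\Gamma$, and $V$ is an invariant $J\times K$ matrix. The space of tuples $(R,S,V,Q)$ does not depend on $M$. Put
$$R_-=R-S/M,\qquad R_+=R+(1-1/M)S.$$

**The matrix power.** We split $\mathbb R^I$ into two subspaces that $XN$ preserves. The first consists of vectors that vanish on $J$ and have mean zero in $u$ for every $\kappa$. On it, $XN$ acts as $R_-$ in the index $\kappa$.

The second consists of vectors $(v\otimes\mathbf1,Mw)$ with $v\in\mathbb R^K$ and $w\in\mathbb R^J$. On it, $XN$ acts on $(v,w)$ by
$$L=\begin{pmatrix}R_+&\lambda^kV^\top H\\ V&\lambda QH\end{pmatrix}.$$

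Let $O(\lambda)$ denote a matrix of polynomials in $(R,S,V,Q)$, of bounded degree, with coefficients of order $\lambda$. Then
$$\begin{aligned}(L^k)_{KK}&=R_+^k+O(\lambda),\\ (L^k)_{JK}&=VR_+^{k-1}+O(\lambda),\\ (L^k)_{JJ}&=\lambda^k\big[(QH)^k+VR_+^{k-2}V^\top H+O(\lambda)\big].\end{aligned}$$
For the last line, expand over sequences of blocks from $J$ to $J$. The sequence that stays in $J$ gives the first term. Any other sequence uses the upper right block and so has a factor $\lambda^k$. It has a further factor $\lambda$ unless all its intermediate blocks are $K$, which gives the second term.

Let $Z=(XN)^{k-1}X$, so that $ZN=(XN)^k$ and $F_N(X)=|Z|^{\circ r}$. The decomposition above gives
$$Z_{(\cdot,u),(\cdot,u')}=\mathbf1_{u=u'}R_-^k+\frac{(L^k)_{KK}-R_-^k}{M},\qquad Z_{J,(\cdot,u)}=(L^k)_{JK},$$
$$Z_{JJ}=\epsilon^{-1}(L^k)_{JJ}H^{-1}=M\big[(QH)^{k-1}Q+VR_+^{k-2}V^\top+O(\lambda)\big].$$
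In particular, the new $S$ coordinate is $M^{1-r}\big|(L^k)_{KK}-R_-^k\big|^{\circ r}$.

**The limit map.** As $M\to\infty$, the map $F_N$ converges in these coordinates, in the sense of Lemma 11, to
$$\begin{aligned}R'&=|R^k|^{\circ r},& V'&=|V(R+S)^{k-1}|^{\circ r},\\ S'&=0,& Q'&=\big|V(R+S)^{k-2}V^\top+(QH)^{k-1}Q\big|^{\circ r}.\end{aligned}$$
The triple $(R,S,V)=(\mathrm{Id},0,A)$ is fixed, because $A$ has entries in $\{0,1\}$. At this triple the last equation is $Q'=\Psi(Q)$. So the regular cycle of $\Psi$ gives an orbit of period two.

In the order $(R,S,V,Q)$, the derivative along this orbit is block triangular, with these diagonal blocks:

- The $R$ block multiplies diagonal entries by $kr$ and other entries by $0$.
- The $S$ block is zero.
- The $V$ block multiplies entry $(x,\kappa)$ by $rA_{x\kappa}$.
- The $Q$ block is $D\Psi$.

The eigenvalues for the second iterate are thus among $0$, $r^2$, $(kr)^2$ and those of $D(\Psi\circ\Psi)$. The cycle is regular. By Lemma 11, we can fix $M$ such that $F_N$ has a regular cycle.

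**Integer entries.** By Lemma 11 again, we may replace $N$ by a nearby invariant positive diagonal matrix with rational entries. For $c>0$,
$$F_{cN}(aX)=aF_N(X)\qquad\text{when}\qquad a^{kr-1}c^{(k-1)r}=1.\tag{10}$$
So $F_{cN}$ is linearly conjugate to $F_N$, and we may clear denominators. ∎

### A.6 Proof of Proposition 10

Let $\nu=\operatorname{tr}N$. Let $\mathcal W$ be the set of words $\sigma\in I^\nu$ in which each letter $a$ occurs exactly $N_{aa}$ times. The group $\mathfrak S_\nu$ permutes positions and is transitive on $\mathcal W$. The group $\Lambda$ acts on letters, and the two actions commute.

For $s\ge2$, let $\Omega=[s]^\nu\times\mathcal W$, with elements $(x,\sigma)$. Let $\mathcal G$ be generated by

- permutations of the values in any one coordinate of $x$,
- simultaneous permutations of the positions of $x$ and $\sigma$, and
- the action of $\Lambda$ on $\sigma$.

This group is transitive on $\Omega$.

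**Coordinates.** Put $\beta=r(k-1)/(kr-1)\in(0,1)$, so that
$$\beta/r+(1-\beta)k=1.\tag{11}$$
Every $W\in\operatorname{Sym}(\Omega)^{\mathcal G}$ can be written uniquely as
$$W_{(x,\sigma),(x',\sigma')}=s^{-\beta|D|}X_D(\sigma,\sigma'),\qquad D=\{i:x_i\ne x_i'\}.$$
Here the $X_D$ are symmetric matrices on $\mathcal W$ with $X_{\pi D}(g\sigma,g\sigma')=X_D(\sigma,\sigma')$ for every $g\in\mathfrak S_\nu\times\Lambda$, where $\pi$ is the first component of $g$. The space of such families does not depend on $s$.

**The limit map.** Let $E$ be the adjacency matrix of the loopless complete graph on $[s]$. Expanding $W^k$ shows that $F$ becomes
$$X_D'=\Big|\sum_{D_1,\dots,D_k}\Big(\prod_{i=1}^\nu w_i\Big)X_{D_1}\cdots X_{D_k}\Big|^{\circ r}.$$
Here, with $l_i$ the number of sets among $D_1,\dots,D_k$ that contain $i$,
$$w_i=\begin{cases}s^{\beta/r-\beta l_i}\,(E^{l_i})_{12}&i\in D,\\ s^{-\beta l_i}\,(E^{l_i})_{11}&i\notin D.\end{cases}$$

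We have
$$E^l=(-1)^l\,\mathrm{Id}+\frac{(s-1)^l-(-1)^l}{s}\,\mathbf1\mathbf1^\top.$$
So the entries of $E^l$ are $O(s^{l-1})$ for $l\ge1$, and $(E^k)_{12}/s^{k-1}\to1$. By (11), as $s\to\infty$:

- If $i\in D$, then $w_i=0$ for $l_i=0$, $w_i=O(s^{-(1-\beta)(k-l_i)})$ for $0<l_i<k$, and $w_i\to1$ for $l_i=k$.
- If $i\notin D$, then $w_i=1$ for $l_i=0$, and $w_i=O(s^{-\beta/r})$ otherwise.

Only the term $D_1=\dots=D_k=D$ survives. The limit map is
$$X_D'=F(X_D)\qquad\text{for every }D.\tag{12}$$

**A regular cycle of the limit.** An admissible family is determined by one matrix for each size of $D$. Set $X_D=0$ for $|D|\ne1$. These components are fixed by (12), and the derivative of $F$ vanishes there.

The remaining component $X_{\{1\}}$ ranges over
$$\mathcal E=\operatorname{Sym}(\mathcal W)^{\mathfrak S_{\nu-1}\times\Lambda},$$
where $\mathfrak S_{\nu-1}$ fixes the first position. Define $U\in\{0,1\}^{\mathcal W\times I}$ by $U_{\sigma a}=\mathbf1_{\sigma_1=a}$. Then $N':=U^\top U=(|\mathcal W|/\nu)N$, and
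$$F(UXU^\top)=U\,F_{N'}(X)\,U^\top.$$
By (10), $F_{N'}$ has a regular cycle $X^*$. Thus $UX^*U^\top$ is a regular cycle of $F$ within the subspace $\mathcal E_0=U\operatorname{Sym}(I)^\Lambda U^\top$.

It remains to check the other directions in $\mathcal E$. The range of $U$ is the space of vectors fixed by $\mathfrak S_{\nu-1}$. The orthogonal projection $\Pi$ onto it is the average of that group's permutation matrices. Hence $\Pi$ commutes with $\Lambda$ and with every $\Delta\in\mathcal E$. We can therefore write
$$\Delta=\Pi\Delta\Pi+\Delta^\perp,\qquad\Pi\Delta\Pi\in\mathcal E_0,\qquad\Pi\Delta^\perp=\Delta^\perp\Pi=0.$$
At any $X\in\mathcal E_0$, the derivative of the $k$-th power in direction $\Delta^\perp$ is $\sum_{l=0}^{k-1}X^l\Delta^\perp X^{k-1-l}$. This vanishes because $k\ge2$. The additional directions contribute only zero eigenvalues, so the cycle is regular for (12).

Lemma 11 now gives a regular cycle in $\operatorname{Sym}(\Omega)^{\mathcal G}$ for all large $s$. ∎

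### A.7 Proof of Theorem 6

Let $W$ be the regular cycle from Propositions 8–10. It is nonzero, and it is nonnegative because $W=F(F(W))$. By transitivity, its row sums are equal and positive.

By Proposition 4, the iterates $P_0,P_1,P_2$ are positive multiples of $W,F(W),W$. Hence $P_2=P_0$. Linear independence gives $P_1\ne P_0$.

The connected components of $W$ are isomorphic and vertex-transitive, and MCL acts on each separately. Restricting to one, we may assume that $W$ is connected.

Since $k$ is even and $P_1$ is symmetric with no zero row, $P_2=P_0$ has positive diagonal. So all large powers of $\operatorname{supp}P_0$ are the full relation. Finally, $\operatorname{supp}P_0=\operatorname{supp}P_{2t}=(\operatorname{supp}P_0)^{k^{2t}}$ for every $t$. All weights are therefore positive. ∎

## Appendix B: Technical Lemmas

**Proof of Lemma 2.** The gaps $\delta_t=f(z_t)-f(z^*)$ eventually decrease to zero. If $\delta_t=0$ for some large $t$, the first hypothesis makes the sequence constant from then on.

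Otherwise, take $\rho$ and $\psi$ from Lemma 1. For large $t$ with $\|z_t-z^*\|<\rho$, concavity gives
$$\psi(\delta_t)-\psi(\delta_{t+1})\ge\psi'(\delta_t)(\delta_t-\delta_{t+1})\ge\frac{a\|z_{t+1}-z_t\|^2}{\|\nabla f(z_t)\|}\ge\frac ab\|z_{t+1}-z_t\|.$$
Choose a large $T$ with $\|z_T-z^*\|+(b/a)\psi(\delta_T)<\rho$. By induction, all later iterates stay within $\rho$ of $z^*$, and their total path length is at most $(b/a)\psi(\delta_T)$. ∎

**Lemma 11.** *Let $G_m(z)=|p_m(z)|^{\circ r}$ and $G(z)=|p(z)|^{\circ r}$ map a subspace of $\mathbb R^d$ into itself. Suppose that the $p_m$ are polynomial maps of bounded degree whose coefficients converge to those of $p$. If $G$ has a regular cycle in the subspace, then so does $G_m$ for all large $m$.*

*Proof.* Since $r>1$, the function $|\cdot|^r$ is $C^1$. Hence $G_m\circ G_m\to G\circ G$ uniformly on compact sets, together with first derivatives.

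Let $z$ be the cycle and put $L=\mathrm{Id}-D(G\circ G)(z)$, which is invertible. Consider
$$T_m(w)=w-L^{-1}\big(w-G_m(G_m(w))\big).$$
On a small closed ball around $z$, we have $\|DT_m\|\le1/2$ for all large $m$. Also, $T_m(z)\to z$. So $T_m$ is a contraction of that ball into itself, and its fixed point $z_m$ tends to $z$.

Then $G_m(G_m(z_m))=z_m$. Linear independence of $z_m$ and $G_m(z_m)$, and invertibility of $\mathrm{Id}-D(G_m\circ G_m)(z_m)$, hold for large $m$ by continuity. ∎

**Lemma 12.** *Let $r>1$ not be an integer, let $j=\lceil r\rceil+1$, and put*
$$\alpha=\sum_{d\text{ even}}\binom jd(j-d)^r,\qquad\gamma=\sum_{d\text{ odd}}\binom jd(j-d)^r,$$
*where $0\le d\le j$. Then $0<\alpha<\gamma$.*

*Proof.* The term $d=0$ shows that $\alpha>0$. The number $\alpha-\gamma$ is the $j$-th forward difference of $u\mapsto u^r$ at $0$. Subtract the polynomial that interpolates this function at $0,1,\dots,j$ and apply Rolle's theorem $j$ times. This gives
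$$\alpha-\gamma=r(r-1)\cdots(r-j+1)\,\xi^{r-j}$$
for some $\xi\in(0,j)$. The factor $r-j+1=r-\lceil r\rceil$ is negative, and all the others are positive. ∎
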